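\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\lt}[1]{\widetilde{#1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Adj}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bPhi}{\widetilde{\boldsymbol{\Phi}}}

\title{A short proof of the corrected phase-type expansion\\ for the MAP/G/1 queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable MAP/PH/1 queue with an irreducible environment, in which each service time is replaced with probability $\epsilon$ by one from an arbitrary distribution with finite mean. Vatamidou, Adan, Vlasiou and Zwart found the first-order effect of this change on the workload by perturbing the roots and null vectors of a matrix function. We give a short proof in which no root or null vector is perturbed. One exact identity between finite measures yields the first-order expansion, with error $O(\epsilon^2)$ in total variation and with no condition on the roots. Their explicit formula then follows from the quotient rule, provided that the roots in the right half-plane are simple and are not zeros of the workload transform. These are the conditions under which the coefficients of that formula are defined.
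\end{abstract}

\section{Introduction}

The workload of a single server queue fed by a Markovian Arrival Process (MAP) is easy to compute when the service times are of phase type, because its transform is then rational. A small proportion $\epsilon$ of heavy-tailed service times destroys this property and changes the tail of the workload. It is therefore useful to know the first-order effect of such customers explicitly.

This effect was determined by Vatamidou, Adan, Vlasiou and Zwart \cite{VAVZ}, who had earlier treated Poisson arrivals \cite{VAVZ13}. Their main result has three parts. Proposition~3.6 of \cite{VAVZ} expands the workload transform up to $O(\epsilon^2)$. Theorem~3.7 inverts the coefficient of $\epsilon$ and obtains a correction term $\Theta_i(t)$, built from probabilities that involve at most one heavy-tailed variable each. Proposition~3.8 states that $\Theta_i(t)$ is the derivative of the tail probability at $\epsilon=0$. The roots in the right half-plane are assumed to be simple. The inversion formula is stated for real roots, with a remark on complex ones.

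The proof in \cite{VAVZ} expands a determinant and its adjugate as sums over subsets of the state space. It then perturbs the roots, the null vectors and the boundary equations in turn. Two expressions for the displacement of each root are compared in order to cancel poles before inversion. Finally, a continuity theorem is invoked to pass from transforms to probabilities.

We prove all three parts without these steps. We subtract the stationary equations of the two queues and divide by the matrix of the \emph{unperturbed} queue. On the imaginary axis, this amounts to convolution with a fixed finite measure on the whole real line. The unknown boundary vector is eliminated by the uniqueness of the stationary distribution. What remains is an identity
\[
 \bnu_\epsilon=\bnu+\epsilon T\bnu_\epsilon
\]
between the two stationary distributions, with $T$ a bounded operator. Substituting it into itself gives the expansion in total variation. The roots are needed only to write out the correction term. A pole in the right half-plane then needs no cancellation, since it simply subtracts an exponential variable.

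Several of the ingredients have precedents. The transform equation is that of Adan and Kulkarni \cite{AK}. Subtracting two stationary equations is the classical starting point of perturbation theory for Markov chains \cite{Schweitzer,Kartashov}. Gr\"ubel and Pitts \cite{GP} obtained Taylor expansions for the GI/G/1 queue by functional analysis, and Cohen and Down \cite{CD} used uniqueness of the solution as a substitute for counting roots. The Poisson equation for queues with Markovian input, which is dual to our equation for the correction term, was solved by Asmussen and Bladt \cite{AB}. The closest later work that we know is by Palmowski and Vatamidou \cite{PV}. It treats a risk model with the same kind of mixture and again perturbs roots and null vectors. Our proof relies on none of these papers. Its only input from queueing theory is the stability theorem of Loynes \cite{Loynes}.

Section~\ref{s:model} describes the model and its stationary equation. Section~\ref{s:base} treats the phase-type model, Section~\ref{s:pert} gives the perturbation identity, and Section~\ref{s:work} contains the explicit formulas. The proofs are in the Appendix. The Erlang example of \cite{VAVZ} accompanies the statements, so that the two calculations can be compared.

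\section{Presentation of the model}\label{s:model}

The MAP has $N$ states and intensity matrix $\mb D^{(1)}+\mb D^{(2)}$. Transitions in $\mb D^{(2)}$ bring a real customer. The other transitions bring a dummy customer, whose service time is zero. Let $\lambda_i=-d^{(1)}_{ii}>0$ and
\[
 \La=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad
 \mb P^{(1)}=\mb I+\La^{-1}\mb D^{(1)},\qquad
 \mb P^{(2)}=\La^{-1}\mb D^{(2)}.
\]
We assume that the stochastic matrix $\mb P=\mb P^{(1)}+\mb P^{(2)}$ is irreducible, and we call its stationary distribution $\bpi$. We write $\mb e$ for the column of ones and $\mb e_i$ for the $i$th unit column.

Real customers have independent service times with distribution
\[
 G_\epsilon=(1-\epsilon)F_p+\epsilon F_h .
\]
Here $F_p$ is of phase type with mean $\mu_p$, and $F_h$ is any distribution on $[0,\infty)$ with mean $\mu_h\in(0,\infty)$. We call $\epsilon\in[0,1]$ \emph{stable} if
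\[
 \kappa_\epsilon:=\bpi\La^{-1}\mb e-\big((1-\epsilon)\mu_p+\epsilon\mu_h\big)\bpi\mb P^{(2)}\mb e>0 .
\]
Throughout, we assume that $\kappa_0>0$, so that all small $\epsilon$ are stable. The queue with $\epsilon=0$ is the \emph{replace base model}, and we usually drop the subscript for it.

\subsection{Preliminaries}

Let $V_n$ and $Z_n$ be the workload and the state just before the $n$th transition. Then
\begin{equation}\label{e:lindley}
 V_{n+1}=(V_n+S_n-A_{n+1})^+,
\end{equation}
where $S_n$ is the service time brought by that transition, and $A_{n+1}$ is exponential with rate $\lambda_j$ given $Z_{n+1}=j$. Loynes' theorem \cite{Loynes} states that \eqref{e:lindley} has exactly one finite stationary solution when the increments are stationary and ergodic with negative mean. Here the mean is $-\kappa_\epsilon$. Thus, for stable $\epsilon$, the Markov chain $(V_n,Z_n)$ has exactly one invariant probability distribution. We write it as a row vector $\bnu_\epsilon$ of measures,
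\[
 \nu_{\epsilon,i}(dx)=\pr(V_\epsilon\in dx,\ Z=i),\qquad \bnu_\epsilon(\mathbb R)=\bpi .
\]

Let $\M$ be the Banach space of row vectors of $N$ finite complex measures on $\mathbb R$, normed by the sum of their total variations. In particular, $\|\bnu_\epsilon\|=1$. The transform of a measure $m$ is $\lt m(s)=\int e^{-sx}m(dx)$. Its values on the imaginary axis determine $m$, and it is defined for all $\Re s\ge0$ if $m$ is concentrated on $[0,\infty)$. The transform of $\bnu_\epsilon$ is denoted by $\bPhi_\epsilon=(\lt\phi_{\epsilon,1},\dots,\lt\phi_{\epsilon,N})$. Put
\begin{equation}\label{e:E}
 \mb E(s,g)=s\mb I-\La+\big(\mb P^{(1)}+g\mb P^{(2)}\big)\La,
 \qquad \mb E_\epsilon(s)=\mb E\big(s,\lt G_\epsilon(s)\big).
\end{equation}
The next lemma contains the equation of \cite{AK} and a converse.

\begin{lemma}\label{l:stat}
Let $\epsilon$ be stable. There is a row vector $\mb u_\epsilon$ with positive entries such that
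\begin{equation}\label{e:stat}
 \bPhi_\epsilon(s)\mb E_\epsilon(s)=s\mb u_\epsilon,\qquad \Re s\ge0 .
\end{equation}
Conversely, let $\mb m\in\M$ be concentrated on $[0,\infty)$. If $\lt{\mb m}(s)\mb E_\epsilon(s)=s\mb w$ for $\Re s\ge 0$, with $\mb w\in\mathbb C^N$ constant, then $\mb m$ is a multiple of $\bnu_\epsilon$.
\end{lemma}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

Let $B^e$ and $C^e$ have the stationary-excess distributions $F_p^e$ and $F_h^e$, and set
\[
 \eta=\mu_pF_p^e-\mu_hF_h^e,\qquad \mb K=\mb P^{(2)}\La .
\]
A distribution $F$ with mean $\mu$ satisfies $1-\lt F(s)=s\mu\lt F^e(s)$. Hence
\begin{equation}\label{e:linear}
 \lt G_\epsilon(s)=\lt F_p(s)+\epsilon s\lt\eta(s),\qquad
 \mb E_\epsilon(s)=\mb E(s)+\epsilon s\lt\eta(s)\mb K .
\end{equation}

We write $\Delta(s,g)$ and $\Adj(s,g)$ for the determinant and the adjugate of $\mb E(s,g)$, and $\Delta_g$ and $\Adj_g$ for their partial derivatives in $g$. When the argument $g$ is omitted, it equals $\lt F_p(s)$.

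\paragraph{Running example.}
For Erlang-2 interarrival times with rate $\lambda$ in both phases,
\[
 \mb E(s,g)=\begin{pmatrix}s-\lambda&\lambda\\ \lambda g&s-\lambda\end{pmatrix},\qquad
 \Adj(s,g)=\begin{pmatrix}s-\lambda&-\lambda\\ -\lambda g&s-\lambda\end{pmatrix},\qquad
 \Delta(s,g)=(s-\lambda)^2-\lambda^2g .
\]

\section{Corrected replace approximation}

\subsection{Replace base model}\label{s:base}

Let $\M_0$ be the closed subspace of those $\mb m\in\M$ that are concentrated on $[0,\infty)$ and satisfy $\mb m(\mathbb R)=\mb 0$. It contains $\bnu_\epsilon-\bnu$ for every stable $\epsilon$.

\begin{lemma}\label{l:rho}
The only zero of $\Delta(s)$ on the imaginary axis is a simple zero at $0$. On that axis, $s\mb E(s)^{-1}$ is the transform of a matrix $\brho$ of finite measures on $\mathbb R$. If $\mb w\in\mathbb C^N$ and $\mb w\brho\in\M_0$, then $\mb w=\mb 0$.
\end{lemma}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

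\subsection{Perturbation of the replace base model}\label{s:pert}

The following theorem contains all the analysis that we need. It makes no assumption on the roots of $\Delta$.

\begin{theorem}\label{t:pert}
There is a bounded linear operator $T$ on $\M$ such that $\bnu_\epsilon=\bnu+\epsilon T\bnu_\epsilon$ for every stable $\epsilon$. With $\bth=T\bnu$, we have
\begin{equation}\label{e:tv}
 \|\bnu_\epsilon-\bnu-\epsilon\bth\|\le\|T\|^2\epsilon^2,
 \qquad \mb u_\epsilon=\mb u+\epsilon\mb z+O(\epsilon^2)
\end{equation}
for some row vector $\mb z$. Moreover, $\bth\in\M_0$ and
\begin{equation}\label{e:theta}
 \lt\bth(s)\mb E(s)=s\big(\mb z-\lt\eta(s)\bPhi(s)\mb K\big),\qquad \Re s\ge0 .
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

For the explicit formulas, we assume from now on, as in \cite{VAVZ}:
\begin{itemize}
\item[(S)] The zeros of $\Delta(s)$ with positive real part are simple.
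\end{itemize}
We call these zeros $s_2,\dots,s_N$ and put $s_1=0$. That there are $N-1$ of them matters only for this labelling; the standard count is recalled in Remark~\ref{r:count}. Let $\mb a_k\ne\mb0$ satisfy $\mb E(s_k)\mb a_k=\mb0$, with $\mb a_1=\La^{-1}\mb e$.

The vector $\mb z$ is the derivative of $\mb u_\epsilon$ at zero, so it is the vector of \cite[Lemma~3.3]{VAVZ}. It can be computed from the unperturbed roots alone.

\begin{lemma}\label{l:z}
Under (S), the vector $\mb z$ is the unique solution of
\[
 \mb z\mb a_k=\lt\eta(s_k)\,\bPhi(s_k)\mb K\mb a_k,\qquad k=1,\dots,N .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

\paragraph{Running example (continued).}
With $\mb a_2=(-\lambda,\,s_2-\lambda)^T$, the two equations are
\[
 z_1+z_2=\frac\lambda2(\mu_p-\mu_h),\qquad
 -\lambda z_1+(s_2-\lambda)z_2=-\lambda^2\lt\eta(s_2)\lt\phi_2(s_2).
\]

\subsection{Workload distribution of the perturbed model}\label{s:work}

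Fix a state $i$. We first introduce the numbers $y_{i,j}$ of \cite{VAVZ}. Write $\lt F_p=q/p$ in lowest terms with $p$ monic; the zeros of $p$ have negative real part. Let $r$ be the largest power of $g$ in $\Delta(s,g)$ and $\Adj(s,g)$. As $s\to\infty$, we have $\mb E(s)/s\to\mb I$, and therefore
\begin{equation}\label{e:infty}
 \Delta(s)\sim s^N,\qquad \mb u\Adj(s)\mb e_i\sim u_is^{N-1}.
\end{equation}
By Lemma~\ref{l:rho} and (S), $p^r\Delta=s\chi\prod_{k=2}^N(s-s_k)$, where $\chi$ is a monic polynomial whose zeros have negative real part. Equation \eqref{e:stat} gives $\lt\phi_i\Delta=s\,\mb u\Adj\mb e_i$, that is,
\begin{equation}\label{e:num}
 p(s)^r\,\mb u\Adj(s)\mb e_i=\chi(s)\lt\phi_i(s)\prod_{k=2}^N(s-s_k).
\end{equation}
The left side is a polynomial with leading coefficient $u_i$, and the right side vanishes at $s_2,\dots,s_N$. So $\chi\lt\phi_i$ is a polynomial, which we factorize as
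\begin{equation}\label{e:y}
 \chi(s)\lt\phi_i(s)=u_i\prod_{j=1}^{\sigma}(s+y_{i,j})^{r_{i,j}},
\end{equation}
with distinct $y_{i,j}$. Since $\lt\phi_i>0$ on $[0,\infty)$, the real $y_{i,j}$ are positive. The coefficients in \cite{VAVZ} have the numbers $s_k+y_{i,j}$ in their denominators, so they are defined only under the condition
\begin{itemize}
\item[(D)] $s_k+y_{i,j}\neq0$ for all $k$ and $j$; equivalently, $\lt\phi_i(s_k)\ne0$ for all $k$.
\end{itemize}
This holds automatically if the $s_k$ are real, and also if all $y_{i,j}$ have positive real part. In particular, it holds in the setting of \cite{VAVZ}.

All coefficients come from one rational function with three components,
\begin{equation}\label{e:f}
 \mb f(s)=(f_1,f_2,f_3)(s)
 =\frac{u_i}{\mb u\Adj(s)\mb e_i}\Big(\mb z\Adj(s)\mb e_i,\ \ s\,\mb u\Adj_g(s)\mb e_i,\ \ \Delta_g(s)\Big).
\end{equation}
These are the three functions that are decomposed in \cite{VAVZ}. We have no need to expand their minors.

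\begin{proposition}\label{p:transform}
Assume (S) and (D). There are unique coefficient vectors
\[
 \mb c_\infty=(z_i,\beta,\gamma),\qquad
 \mb c_k=(\alpha_{i,k},\beta_{i,k},\gamma_{i,k}),\qquad
 \mb c''_{j,l}=(\alpha''_{i,j,l},\beta''_{i,j,l},\gamma''_{i,j,l})
\]
such that
\begin{equation}\label{e:pf}
 \mb f(s)=\mb c_\infty+\sum_{k=2}^N\frac{\mb c_k}{s-s_k}
 +\sum_{j=1}^\sigma\sum_{l=1}^{r_{i,j}}\mb c''_{j,l}\Big(\frac{y_{i,j}}{s+y_{i,j}}\Big)^{r_{i,j}-l+1}.
\end{equation}
Uniformly in $\Re s\ge0$, we have $\lt\phi_{\epsilon,i}(s)=\lt\phi_i(s)+\epsilon\lt\theta_i(s)+O(\epsilon^2)$, where, up to removable singularities,
\begin{equation}\label{e:thetai}
 \lt\theta_i(s)=\frac{\lt\phi_i(s)}{u_i}\Big[f_1(s)+\lt\eta(s)f_2(s)-\lt\eta(s)\lt\phi_i(s)f_3(s)\Big].
\end{equation}
\end{proposition}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

For the inversion we use the notation of \cite{VAVZ}. The variables $V_i$ and $V_i'$ have the defective law $\nu_i$, and $V_{\epsilon,i}$ has the law $\nu_{\epsilon,i}$. The Erlang variable $E_n(y)$ has density
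\[
 y^nx^{n-1}e^{-yx}/(n-1)!,\qquad x>0,
\]
and $E(y)=E_1(y)$. All variables are independent, meaning that $\pr$ is integration against the product of their laws. This also makes sense for complex $y$ with $\Re y>0$. If $\Re y_{i,j}\le0$, the convolution that defines $V_i+E_n(y_{i,j})$ is formed first; the proof shows that it is a finite measure for $n\le r_{i,j}$.

For $\mb c=(a,b,c)$ and an event $\mathcal A(X)$ involving a variable $X$, we abbreviate
\begin{align*}
 \pr_{\mb c}\big(\mathcal A(X)\big)={}&a\,\pr\big(\mathcal A(V_i)\big)
 +b\Big[\mu_p\pr\big(\mathcal A(V_i+B^e)\big)-\mu_h\pr\big(\mathcal A(V_i+C^e)\big)\Big]\\
 &-c\Big[\mu_p\pr\big(\mathcal A(V_i+V_i'+B^e)\big)-\mu_h\pr\big(\mathcal A(V_i+V_i'+C^e)\big)\Big].
\end{align*}

\begin{theorem}\label{t:main}
Assume (S) and (D), and put $\mb c_0=\mb c_\infty-\sum_{k=2}^N\mb c_k/s_k$. For $t\ge 0$, the correction term $\Theta_i(t)=\theta_i\big((t,\infty)\big)$ equals
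\begin{align}
 \Theta_i(t)=\frac1{u_i}\Bigg[&\pr_{\mb c_0}(X>t)
 +\sum_{k=2}^N\frac1{s_k}\pr_{\mb c_k}\big(t<X<t+E(s_k)\big)\notag\\
 &+\sum_{j=1}^\sigma\sum_{l=1}^{r_{i,j}}\pr_{\mb c''_{j,l}}\big(X+E_{r_{i,j}-l+1}(y_{i,j})>t\big)\Bigg].\label{e:main}
\end{align}
For every stable $\epsilon$,
\begin{equation}\label{e:error}
 \sup_{t\ge0}\big|\pr(V_{\epsilon,i}>t)-\pr(V_i>t)-\epsilon\Theta_i(t)\big|\le\|T\|^2\epsilon^2 .
\end{equation}
In particular, $\big(\pr(V_{\epsilon,i}>t)-\pr(V_i>t)\big)/\epsilon\to\Theta_i(t)$ as $\epsilon\downarrow0$, uniformly in $t$.
\end{theorem}
\begin{proof} See Appendix~\ref{a:proofs}. \end{proof}

When each $\pr_{\mb c}$ is written out, \eqref{e:main} is term by term the formula of \cite[Theorem~3.7]{VAVZ}. Thus $\pr(V_i>t)+\epsilon\Theta_i(t)$ is the corrected replace approximation of that paper, and \eqref{e:error} contains its Proposition~3.8. Proposition~\ref{p:transform} is its Proposition~3.6.

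\paragraph{Running example (continued).}
Take $i=2$, the state in which real customers arrive. Then $\mb u\Adj(s)\mb e_2=u_2(s-s_2)$, $\Adj_g\mb e_2=\mb0$ and $\Delta_g=-\lambda^2$. Hence all $\mb c''_{j,l}$ vanish, and
\[
 \mb c_\infty=(z_2,0,0),\qquad \mb c_2=-\lambda^2\big(\lt\eta(s_2)\lt\phi_2(s_2),\,0,\,1\big).
\]

We close with two remarks on how the statements of \cite{VAVZ} should be read. Neither is used in the proofs.

\begin{remark}
The coefficients are unique as the partial fraction coefficients of $\mb f$, which is also how \cite{VAVZ} obtains them. The function $\lt\theta_i$ alone does not determine them, because adding $(0,1,1/\lt\phi_i)$ to $\mb f$ leaves \eqref{e:thetai} unchanged.
\end{remark}

\begin{remark}
For complex roots, \eqref{e:main} keeps the complex rates, whereas \cite[Remark~4]{VAVZ} suggests taking their real parts. We also allow $\Re y_{i,j}\le0$, which \cite[Proposition~3.1]{VAVZ} excludes but which can occur. To see this, give the two phases of the running example the rates $n$ and $1/n$, and take
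\[
 \lt F_p(s)=\tfrac1{28}(1+s)^{-1}+\tfrac{27}{28}(1+s)^{-4}.
\]
This transform vanishes at $3e^{\mathrm i\pi/3}-1$, whose real part is $1/2$. By comparison with Poisson arrivals of rate $1/n$, a real customer waits with probability at most $\mu_p/n$. The next transition follows after a mean time $1/n$. So $\lt\phi_1\to\lt F_p/2$ locally uniformly as $n\to\infty$, and by Hurwitz's theorem $\lt\phi_1$ has a zero with positive real part for large $n$.

If (D) fails, say $s_k=-y_{i,j}$, our proof needs one change. The term $\mb c_k/(s-s_k)$ in \eqref{e:pf} acquires the factor $(y_{i,j}/(s+y_{i,j}))^{r_{i,j}}$. Accordingly, $X$ becomes $X+E_{r_{i,j}}(y_{i,j})$ in both contributions of $\mb c_k$ to \eqref{e:main}.
\end{remark}

\section{Conclusions}

The corrected replace approximation rests on two properties of the stable phase-type queue: $s\mb E(s)^{-1}$ is the transform of a finite measure, and the stationary distribution is unique. For any $F_h$ with finite mean, they give an absolute error $O(\epsilon^2)$, uniformly in $t$. Iterating the identity of Theorem~\ref{t:pert} also gives the whole series $\bnu_\epsilon=\sum_{n\ge0}\epsilon^nT^n\bnu$ for stable $\epsilon$ with $\epsilon\|T\|<1$. Conditions on the roots serve only to put the first-order term in the form \eqref{e:main}.

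\appendix
\section{Rational transforms}

We use the following elementary fact.

\begin{lemma}\label{l:rat}
Let $f$ be a rational function that is bounded at infinity and has no poles on the imaginary axis. On that axis, $f$ is the transform of a finite measure on $\mathbb R$, whose restriction to $[0,\infty)$ has a rational transform. If all poles of $f$ have negative real part, the measure is concentrated on $[0,\infty)$.
\end{lemma}
\begin{proof}
By partial fractions, $f$ is a linear combination of $1$ and of functions $(y/(y+s))^n$ and $(y/(y-s))^n$ with $\Re y>0$. These are the transforms of the unit mass at $0$, of $E_n(y)$ and of $-E_n(y)$. The last type arises only from poles with positive real part.
\end{proof}

\section{Proofs}\label{a:proofs}

\begin{proof}[Proof of Lemma~\ref{l:stat}]
If $A$ is exponential with rate $\lambda$ and $x\ge0$, direct integration gives
\[
 (\lambda-s)\,\mathbb E\,e^{-s(x-A)^+}=\lambda e^{-sx}-se^{-\lambda x}.
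\]
Let $\mb m\in\M$ be concentrated on $[0,\infty)$, and let $\mb m'$ be its image after one step of the chain. Put $\mb h(s)=\lt{\mb m}(s)\big(\mb P^{(1)}+\lt G_\epsilon(s)\mb P^{(2)}\big)$, so that $h_j$ is the transform of $V_n+S_n$ on $\{Z_{n+1}=j\}$. Then $(\lambda_j-s)\lt m_j'(s)=\lambda_jh_j(s)-sh_j(\lambda_j)$. With $b_j=h_j(\lambda_j)$, this reads
\begin{equation}\label{e:step}
 \big(\lt{\mb m}'(s)-\lt{\mb m}(s)\big)(\La-s\mb I)=\lt{\mb m}(s)\mb E_\epsilon(s)-s\mb b .
\end{equation}
For $\mb m=\bnu_\epsilon$ we obtain \eqref{e:stat} with $\mb u_\epsilon=\mb b$. The entries are positive, because $h_j$ is then the transform of a positive measure of mass $\pi_j>0$.

Conversely, suppose that $\lt{\mb m}\mb E_\epsilon=s\mb w$. The $j$th coordinate of \eqref{e:step} at $s=\lambda_j$ gives $w_j=b_j$, and hence $\mb m'=\mb m$. Taking real and imaginary parts, we may assume that $\mb m$ is real. Then $|\mb m|=|\mb m'|\le|\mb m|'$, and both sides have the same total mass, so $|\mb m|$ is invariant. The positive measures $|\mb m|\pm\mb m$ are therefore invariant, and both are multiples of $\bnu_\epsilon$.
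\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rho}]
For $\Re s\ge0$, the matrix $\mb E(s)\La^{-1}$ is the sum of $\operatorname{diag}(s/\lambda_i-1)$ and a matrix whose absolute row sums are at most $1$. For imaginary $s\ne0$ we have $|s/\lambda_i-1|>1$, so $\mb E(s)$ is invertible by diagonal dominance.

By irreducibility, $\mb E(0)=(\mb P-\mb I)\La$ has rank $N-1$, with left null vector $\bpi$ and right null vector $\La^{-1}\mb e$. Hence $\Adj(0)=c\,\La^{-1}\mb e\,\bpi$ with $c\ne0$. Jacobi's formula for the derivative of a determinant gives
\[
 \Delta'(0)=\operatorname{tr}\big(\Adj(0)\mb E'(0)\big)=c\,\bpi(\mb I-\mu_p\mb K)\La^{-1}\mb e=c\,\kappa_0\ne0 .
\]
Thus the rational matrix $s\mb E(s)^{-1}=s\Adj(s)/\Delta(s)$ has no poles on the imaginary axis. It tends to $\mb I$ at infinity, so Lemma~\ref{l:rat} provides $\brho$.

Suppose that $\mb m=\mb w\brho\in\M_0$. By Lemma~\ref{l:rat}, $\lt{\mb m}$ is rational, so the identity $\lt{\mb m}\mb E=s\mb w$ extends from the imaginary axis to $\Re s\ge0$. By Lemma~\ref{l:stat}, $\mb m$ is a multiple of $\bnu$. Its mass is zero, so $\mb m=\mb0$ and $\mb w=\mb0$.
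\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pert}]
Subtract equation \eqref{e:stat} for the base model from the same equation for $\epsilon$. By \eqref{e:linear},
\begin{equation}\label{e:diff}
 \big(\bPhi_\epsilon(s)-\bPhi(s)\big)\mb E(s)=s\big(\mb u_\epsilon-\mb u-\epsilon\lt\eta(s)\bPhi_\epsilon(s)\mb K\big),\qquad\Re s\ge0 .
\end{equation}
Define the bounded operator $U\mb m=(\eta*\mb m\mb K)*\brho$ on $\M$. Multiplying \eqref{e:diff} by $\mb E(s)^{-1}$ for imaginary $s\neq0$, we obtain from the uniqueness of transforms
\begin{equation}\label{e:key}
 \bnu_\epsilon-\bnu=(\mb u_\epsilon-\mb u)\brho-\epsilon U\bnu_\epsilon .
\end{equation}

By Lemma~\ref{l:rho}, the $N$ rows of $\brho$ are linearly independent in the normed space $\M/\M_0$. Extending their coordinate functionals by the Hahn--Banach theorem, we get a bounded linear map $\Pi:\M\to\mathbb C^N$ that vanishes on $\M_0$ and satisfies $\Pi(\mb w\brho)=\mb w$. Applying $\Pi$ to \eqref{e:key} gives
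\[
 \mb u_\epsilon-\mb u=\epsilon\,\Pi U\bnu_\epsilon .
\]
So \eqref{e:key} becomes $\bnu_\epsilon=\bnu+\epsilon T\bnu_\epsilon$, with $T\mb m=(\Pi U\mb m)\brho-U\mb m$. One more substitution yields
\[
 \bnu_\epsilon=\bnu+\epsilon T\bnu+\epsilon^2T^2\bnu_\epsilon,\qquad
 \mb u_\epsilon=\mb u+\epsilon\,\Pi U\bnu+\epsilon^2\,\Pi UT\bnu_\epsilon .
\]
Since $\|\bnu_\epsilon\|=1$, this proves \eqref{e:tv} with $\mb z=\Pi U\bnu$. As $\M_0$ is closed, it contains $\bth=\lim_{\epsilon\downarrow0}(\bnu_\epsilon-\bnu)/\epsilon$. Dividing \eqref{e:diff} by $\epsilon$ and letting $\epsilon\downarrow0$ gives \eqref{e:theta}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:z}]
Multiply \eqref{e:theta} on the right by $\mb a_k/s$ and let $s\to s_k$. The left side tends to zero. For $k\ge2$ this is immediate. For $k=1$ it holds because $\mb E(s)\mb a_1/s$ stays bounded and $\lt\bth(0)=\mb0$. This proves the equations.

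For uniqueness, let $\mb w\mb a_k=0$ for all $k$. Each $s_k$ is a simple zero of $\Delta$, so $\Adj(s_k)\ne\mb0$ by Jacobi's formula, and $\mb E(s_k)$ has rank $N-1$. The columns of $\Adj(s_k)$ are thus multiples of $\mb a_k$, and $\mb w\Adj(s_k)=\mb0$. It follows that $s\,\mb w\Adj(s)/\Delta(s)$ has no poles in $\Re s\ge0$ and vanishes at $0$. By Lemma~\ref{l:rat}, $\mb w\brho\in\M_0$, and Lemma~\ref{l:rho} gives $\mb w=\mb0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:transform}]
As polynomials in $(s,g)$, the entries of $\Adj$ have total degree at most $N-1$, and $\Delta$ has total degree at most $N$. So the three numerators in \eqref{e:f} are $O(s^{N-1})$ as $s\to\infty$. By \eqref{e:infty} and $u_i>0$, the function $\mb f$ is bounded at infinity. Also $f_1(\infty)=z_i$, because $\Adj(s)/s^{N-1}\to\mb I$. After multiplication by $p^r$, the numerators are polynomials and the denominator is factorized by \eqref{e:num} and \eqref{e:y}. Under (D), the partial fraction decomposition of $\mb f$ therefore has the form \eqref{e:pf}, and it is unique.

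The uniform expansion of $\lt\phi_{\epsilon,i}$ follows from \eqref{e:tv}. To identify $\lt\theta_i$, fix $s$ with $\Re s\ge0$ and $\Delta(s)\lt\phi_i(s)\ne0$; this excludes finitely many points. For small $\epsilon$, equations \eqref{e:stat} and \eqref{e:linear} give
\[
 \lt\phi_{\epsilon,i}(s)=\frac{s\,\mb u_\epsilon\Adj(s,g)\mb e_i}{\Delta(s,g)}
 \qquad\text{at } g=\lt F_p(s)+\epsilon s\lt\eta(s).
\]
At $\epsilon=0$, the derivatives of $\mb u_\epsilon$ and $g$ are $\mb z$ and $s\lt\eta$. By the quotient rule,
\[
 \frac{\lt\theta_i}{\lt\phi_i}
 =\frac{\mb z\Adj\mb e_i+s\lt\eta\,\mb u\Adj_g\mb e_i}{\mb u\Adj\mb e_i}-\frac{s\lt\eta\,\Delta_g}{\Delta}.
\]
Substituting $s/\Delta=\lt\phi_i/(\mb u\Adj\mb e_i)$ in the last term gives \eqref{e:thetai}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $\mb c=(a,b,c)$, the law of $X$ under $\pr_{\mb c}$ is the finite measure
\[
 m_{\mb c}=a\,\nu_i+b\,\eta*\nu_i-c\,\eta*\nu_i*\nu_i .
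\]
Inserting \eqref{e:pf} into \eqref{e:thetai}, we find on the imaginary axis
\[
 u_i\lt\theta_i(s)=\lt m_{\mb c_\infty}(s)
 -\sum_{k=2}^N\frac1{s_k}\,\frac{s_k}{s_k-s}\,\lt m_{\mb c_k}(s)
 +\sum_{j,l}\Big(\frac{y_{i,j}}{s+y_{i,j}}\Big)^{r_{i,j}-l+1}\lt m_{\mb c''_{j,l}}(s).
\]
Here $s_k/(s_k-s)$ is the transform of $-E(s_k)$. Next, let $n\le r_{i,j}$. By \eqref{e:y}, all poles of $\lt\phi_i(s)\big(y_{i,j}/(s+y_{i,j})\big)^n$ are zeros of $\chi$. By Lemma~\ref{l:rat}, this function is the transform of a finite measure on $[0,\infty)$. Comparing Laplace transforms for large real $s$ identifies that measure as the law of $V_i+E_n(y_{i,j})$. Since every $\lt m_{\mb c}$ contains the factor $\lt\phi_i$, each term above is the transform of a finite measure. Evaluating these measures on $(t,\infty)$ gives
\[
 u_i\Theta_i(t)=\pr_{\mb c_\infty}(X>t)
 -\sum_{k=2}^N\frac1{s_k}\pr_{\mb c_k}\big(X-E(s_k)>t\big)
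 +\sum_{j,l}\pr_{\mb c''_{j,l}}\big(X+E_{r_{i,j}-l+1}(y_{i,j})>t\big).
\]
Finally, $E(s_k)$ has a density of total mass one on $(0,\infty)$, so
\[
 \pr_{\mb c_k}\big(X-E(s_k)>t\big)=\pr_{\mb c_k}(X>t)-\pr_{\mb c_k}\big(t<X<t+E(s_k)\big).
\]
This proves \eqref{e:main}. The bound \eqref{e:error} is \eqref{e:tv} applied to the set $(t,\infty)$.
\end{proof}

\begin{remark}\label{r:count}
For completeness, we recall the usual homotopy argument for the number of zeros of $\Delta$ with positive real part; cf.\ \cite{AK}. Multiply the last term of $\mb E(s,g)$ in \eqref{e:E} by $\tau\in[0,1]$. Diagonal dominance confines the zeros of the determinant in $\Re s\ge0$ to the discs $|s-\lambda_i|\le\tau\lambda_i$. By the argument principle, their number is the same for all $\tau<1$, and it equals $N$ at $\tau=0$. At $(s,\tau)=(0,1)$, Jacobi's formula gives the partial derivatives $c\kappa_0$ and $c$, with $c$ as in the proof of Lemma~\ref{l:rho}. The unique zero near the origin is therefore $(1-\tau)/\kappa_0+o(1-\tau)$, and it is one of these $N$ zeros. The other $N-1$ converge, as $\tau\uparrow1$, to the zeros of $\Delta$ with positive real part.
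\end{remark}

\end{document}
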